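# A Short Proof of the Generalization Bound for Deep Architectures with Reasoning Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang, Reisinger and Song bounded the local Rademacher complexity of a neural network followed by an unrolled optimizer, in terms of the optimizer's convergence, stability and sensitivity. Their argument combines vector contraction, Talagrand's inequality and Dudley's entropy integral. We give an elementary proof that uses one finite net and one exponential moment, and that yields smaller constants.

The published statement needs one correction. It measures the network by the covering number of its scalar errors, and in that generality it is false, as we show by an example. With the covering number of the network itself, our proof gives the entire published inequality under the original assumptions. For a fixed nondegenerate Lipschitz architecture with a bounded connected weight set, it also gives the theorem in its printed $\mathcal O(\cdot)$ form, with the original covering number.

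## 1 Introduction

A hybrid architecture divides a prediction task between two components. A **neural module** turns the input into an optimization problem, and a **reasoning module** runs $k$ steps of an algorithm on that problem. For quadratic objectives, Chen, Zhang, Reisinger and Song [1] related the generalization of such a model to three properties of the algorithm. Their main result, [1, Theorem 5.1], is a local Rademacher complexity bound in which stability multiplies convergence and sensitivity contributes an additive term.

The proof in [1] has several stages. It derives a vector-contraction inequality by induction over the sample, controls a random radius by Talagrand's inequality, and inserts this radius into Dudley's integral. The unknown complexity then appears on both sides and is recovered by solving a quadratic inequality. Yet the final bound involves only a uniform covering number at a single scale. This suggests the question:

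> *Can the bound be read off directly from one finite net?*

**Summary of results.** It can, provided that the net covers the right class.

- **A short proof.** Theorem 5.1 below implies the inequality of [1], with all its explicit constants, for the covering number of the matrix-valued class $\{Q_\theta\}$. It also removes the prefactor $\sqrt2\,d$.
- **Which covering number?** The statement in [1] uses the scalar class $\{\|Q_\theta-Q^*\|_F\}$. Proposition 6.1 refutes that version with gradient descent and a single linear neuron.
- **When does the printed form hold?** For a fixed architecture satisfying mild conditions, the matrix entropy is at most a constant times the scalar entropy. Corollary 6.2 then gives [1, Theorem 5.1] as printed.

**Contributions and limitations.** The simplification comes from modifying the loss before any probability is used. We replace it by the midpoint of its range over the algorithm parameters, and subtract the value of this midpoint at the true matrix. The first operation costs at most the sensitivity term. The second leaves a function bounded by the stability times the error of the neural module. The proof cites no lemma of [1] and no theorem on empirical processes. We do not prove the uncorrected statement for arbitrary classes, because it is false.

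**Related theoretical works.** The setting, the form of the bound, the Lipschitz properties of the loss and Lemma 4.1 are due to [1]. We know of no other proof of their theorem and of no earlier correction. Eamaz, Yeganegi and Soltanalian [2] state a bound of the same form for sparse quadratic programs; we do not examine their setting.

Reducing a class to one finite net is a classical technique. The closest general result we know is that of Lei, Ding and Bi [3, Theorem 2], which has a similar three-term shape. It uses empirical covers, and its proof needs symmetrization, contraction and a quadratic inequality. The last step of our proof is the standard Bernstein-type maximal inequality (compare [4, Lemma 19.33] and [5, Section 2.5]), which we derive in full. The argument in [1] relies instead on [6, 7]. Its gap lies in a step that follows vector contraction and does not affect those works.

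## 2 Setting: Quadratic Optimization as the Reasoning Task

We keep the assumptions of [1]. Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with smallest eigenvalue $\mu>0$ and largest eigenvalue $L$. Nothing below changes if the spectrum is only required to lie in $[\mu,L]$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The energy $\frac12y^\top Qy+b^\top y$ has minimizer $\mathrm{Opt}(Q,b)=-Q^{-1}b$.

**Problem setting.**

- An input $z=(x,b)\in\mathcal X\times\mathcal B$ has law $P$. Its two components are independent, and $\mathbb E\,bb^\top=\sigma_b^2I$ with $\sigma_b>0$.
- The set $\mathcal B\subset\mathbb R^d$ is bounded, and $M=\sup_{Q\in\mathcal S,\,b\in\mathcal B}\|\mathrm{Opt}(Q,b)\|_2$.
- The target $Q^*$ and the neural modules $Q_\theta$, $\theta\in\Theta$, map $\mathcal X$ to $\mathcal S$. The target need not be one of the $Q_\theta$.
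- The reasoning module $\mathrm{Alg}^k_\phi$, $\phi\in\Phi$, runs for $k$ steps from the zero vector.

The loss is
$$
\ell_{\phi,\theta}(z)=\big\|\mathrm{Alg}_\phi^k(Q_\theta(x),b)-\mathrm{Opt}(Q^*(x),b)\big\|_2 .
$$
We write $Pf=\mathbb Ef(z)$ and, as usual, assume that the suprema we integrate are measurable.

## 3 Properties of Algorithms

The algorithm enters only through three finite constants, which are the worst cases over $\Phi$ of those defined in [1]. The following inequalities hold for all $Q,Q'\in\mathcal S$, $b,b'\in\mathcal B$ and $\phi,\phi'\in\Phi$.

**(I) Convergence.**
$$\|\mathrm{Alg}^k_\phi(Q,b)-\mathrm{Opt}(Q,b)\|_2\le \mathit{Cvg}(k)\,\|\mathrm{Opt}(Q,b)\|_2 .$$

**(II) Stability.**
$$\|\mathrm{Alg}^k_\phi(Q,b)-\mathrm{Alg}^k_\phi(Q',b')\|_2\le \mathit{Stab}(k)\,\big(\|Q-Q'\|_2+\|b-b'\|_2\big).$$

**(III) Sensitivity.**
$$\|\mathrm{Alg}^k_\phi(Q,b)-\mathrm{Alg}^k_{\phi'}(Q,b)\|_2\le \mathit{Sens}(k)\,\|\phi-\phi'\|_2 .$$

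Put $B_\Phi=\frac12\sup_{\phi,\phi'\in\Phi}\|\phi-\phi'\|_2$, which we may take to be finite.

## 4 Approximation Ability

A model with small loss must have an accurate neural module. This is the content of [1, Lemma 4.2], and we include a condensed version of its proof. For $r>0$, set
$$
\rho=\sigma_b^{-1}L^2\big(\sqrt r+M\,\mathit{Cvg}(k)\big).
$$

**Lemma 4.1 (Small Loss $\Rightarrow$ Small Matrix Error).** *If $P\ell_{\phi,\theta}^2\le r$, then $P\|Q_\theta-Q^*\|_F^2\le\rho^2$.*

*Proof.* Let $D=Q_\theta^{-1}-(Q^*)^{-1}$, a function of $x$. By (I) and the triangle inequality, $\|Db\|_2\le\ell_{\phi,\theta}+M\,\mathit{Cvg}(k)$. Using in turn the identity $Q^*-Q_\theta=Q_\theta DQ^*$, the assumptions on $b$, and Minkowski's inequality, we get
$$
P\|Q_\theta-Q^*\|_F^2\le L^4P\|D\|_F^2=L^4\sigma_b^{-2}P\|Db\|_2^2\le\rho^2.\qquad\square
$$

## 5 Generalization Ability

Let $z_1,\dots,z_n$ be independent samples from $P$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. For a function class $\mathcal G$, put
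$$R_n\mathcal G=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(z_i).$$
The object of interest is the local class
$$
\ell_{\mathcal F}^{loc}(r)=\{\ell_{\phi,\theta}:\phi\in\Phi,\ \theta\in\Theta,\ P\ell^2_{\phi,\theta}\le r\},
$$
which we assume is nonempty.

Two classes describe the neural module:
$$
\mathcal Q=\{Q_\theta:\theta\in\Theta\},\qquad \ell_{\mathcal Q}=\{\|Q_\theta-Q^*\|_F:\theta\in\Theta\}.
$$
Let $\mathcal N(\epsilon,\cdot,L_\infty)$ be the least number of closed uniform $\epsilon$-balls, centered in a class, that cover it. On $\mathcal Q$ we use the distance $\sup_x\|Q_\theta(x)-Q_{\theta'}(x)\|_2$. The Frobenius norm would only enlarge the covering number, so the upper bounds hold for it too. Write
$$
N_{\mathcal Q}(n)=\mathcal N(n^{-1/2},\mathcal Q,L_\infty),\qquad N_\ell(n)=\mathcal N(n^{-1/2},\ell_{\mathcal Q},L_\infty).
$$

**The published bound.** The assertion of [1] is that, for every $t>0$,
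$$
\mathbb ER_n\ell_{\mathcal F}^{loc}(r)\le\frac{\sqrt2\,d}{\sqrt n}\,\mathit{Stab}(k)\Big(\sqrt{(\mathit{Cvg}(k)M+\sqrt r)^2C_1+C_2}+C_3+4\Big)+\mathit{Sens}(k)B_\Phi. \tag{1}
$$
With $H=\log N_\ell(n)$, [1, Theorem 5.1] specifies the orders
$$
C_1=\mathcal O(H),\qquad C_2=\mathcal O\Big(\frac{tH}n+(C_3+1)\frac H{\sqrt n}\Big),\qquad C_3=\mathcal O\Big(\frac H{\sqrt n}+e^{-t}\sqrt H\Big). \tag{2}
$$
Its refinement, [1, Theorem C.1], gives explicit values of these orders, with $B_Q=2L\sqrt d$:
$$
\begin{aligned}
C_1&=216\,\sigma_b^{-2}L^4H,\\
C_2&=\Big(1+3B_Qe^{-t}\sqrt H+\frac{45B_QH}{\sqrt n}\Big)\frac{2880B_QH}{\sqrt n}+\frac{768B_Q^2\,tH}{n},\\
C_3&=12B_Qe^{-t}\sqrt H+\frac{360B_QH}{\sqrt n}.
\end{aligned}\tag{3}
$$

**Main Result.** We prove a sharper inequality, in which $H$ is the entropy of $\mathcal Q$.

**Theorem 5.1.** *In the setting of Sections 2 and 3, let $r,\epsilon>0$ and suppose that $H=\log\mathcal N(\epsilon,\mathcal Q,L_\infty)$ is finite. Then*
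$$
\mathbb ER_n\ell_{\mathcal F}^{loc}(r)\le \mathit{Stab}(k)\Big(2\rho\sqrt{\frac Hn}+\frac{LH}n+2\epsilon\Big)+\mathit{Sens}(k)B_\Phi. \tag{4}
$$
*In particular, (1) holds for all $n\ge1$ and $t>0$, with the constants (3) evaluated at $H=\log N_{\mathcal Q}(n)$.*

*Proof.* Write $S=\mathit{Stab}(k)$.

*Step 1: center the loss.* For $A\in\mathcal S$, define
$$
\ell_\phi(A,z)=\|\mathrm{Alg}_\phi^k(A,b)-\mathrm{Opt}(Q^*(x),b)\|_2,\qquad
h(A,z)=\tfrac12\Big(\sup_{\phi}\ell_\phi(A,z)+\inf_{\phi}\ell_\phi(A,z)\Big).
$$
By (III), the supremum and the infimum differ by at most $2\,\mathit{Sens}(k)B_\Phi$. By (II), every $\ell_\phi(\cdot,z)$ is $S$-Lipschitz, and hence so are the supremum, the infimum and $h(\cdot,z)$.

Put $h_*(z)=h(Q^*(x),z)$ and $g_\theta(z)=h(Q_\theta(x),z)-h_*(z)$. Then, pointwise,
$$
|\ell_{\phi,\theta}-h_*-g_\theta|\le \mathit{Sens}(k)B_\Phi,\qquad
|g_\theta-g_{\theta'}|\le S\|Q_\theta-Q_{\theta'}\|_2,\qquad
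|g_\theta|\le S\|Q_\theta-Q^*\|_2. \tag{5}
$$

*Step 2: pass to a net.* Call $\theta$ *local* if $P\ell_{\phi,\theta}^2\le r$ for some $\phi$. Cover $\mathcal Q$ by $e^H$ balls of radius $\epsilon$. From each ball that contains some $Q_\theta$ with $\theta$ local, select one such $\theta$. Let $T$ be the set of selected parameters, so that $|T|\le e^H$.

By (5), every member of $\ell_{\mathcal F}^{loc}(r)$ is uniformly within $2S\epsilon+\mathit{Sens}(k)B_\Phi$ of $h_*+g_\tau$ for some $\tau\in T$. Since $\sum_i\sigma_ih_*(z_i)$ has mean zero,
$$
\mathbb ER_n\ell_{\mathcal F}^{loc}(r)\le\frac1n\,\mathbb E\max_{\tau\in T}\sum_{i=1}^n\sigma_ig_\tau(z_i)+2S\epsilon+\mathit{Sens}(k)B_\Phi. \tag{6}
$$

*Step 3: bound the finite maximum.* If $S=0$ or $H=0$, the expected maximum is zero and (4) follows. Otherwise, let
$$\lambda=\big(L+\rho\sqrt{n/H}\big)^{-1},\qquad u_\tau=\lambda g_\tau/S.$$
Matrices in $\mathcal S$ lie between $0$ and $LI$, so $\|Q_\tau-Q^*\|_2\le L$. Thus (5) and Lemma 4.1 give $|u_\tau|\le1$ and $Pu_\tau^2\le\lambda^2\rho^2$.

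Average over the sign and the sample point together. Since $\cosh u\le1+u^2$ on $[-1,1]$,
$$
\mathbb Ee^{\sigma_iu_\tau(z_i)}=P\cosh u_\tau\le1+\lambda^2\rho^2\le e^{\lambda^2\rho^2}.
$$
By Jensen's inequality and independence,
$$
\mathbb E\max_{\tau\in T}\sum_i\sigma_iu_\tau(z_i)\le\log\sum_{\tau\in T}\prod_i\mathbb Ee^{\sigma_iu_\tau(z_i)}\le H+n\lambda^2\rho^2 .
$$
The first term on the right of (6) is therefore at most
$$
S\Big(\frac H{n\lambda}+\lambda\rho^2\Big)\le S\Big(\frac{LH}n+2\rho\sqrt{\frac Hn}\Big),
$$
which proves (4).

To obtain (1), take $\epsilon=n^{-1/2}$ and compare term by term:
$$
2\rho\sqrt H\le\sqrt{216\rho^2H}=\sqrt{(\mathit{Cvg}(k)M+\sqrt r)^2C_1},\qquad \frac{LH}{\sqrt n}\le C_3,\qquad 2\le4 .
$$
As $C_2\ge0$ and $\sqrt2\,d\ge1$, inequality (1) follows. $\square$

**The roles of convergence, stability and sensitivity.** Each property is used once. Convergence determines the radius $\rho$, stability sets the scale of the centered functions, and sensitivity pays for removing $\phi$. The product $\mathit{Stab}(k)\mathit{Cvg}(k)$, on which the discussion of depth in [1] rests, is retained in (4).

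## 6 Pros and Cons of the Scalar Covering Number

Can $N_{\mathcal Q}$ be replaced by $N_\ell$, as printed in [1]? The scalar class records how far $Q_\theta(x)$ is from $Q^*(x)$. It does not record the direction, on which the loss also depends.

The direction is discarded in the proof of [1, Theorem C.2]. There the Cauchy–Schwarz bound $\langle E_i,Q_\theta-Q^*\rangle\le d\,\|Q_\theta-Q^*\|_F$, for a matrix of signs $E_i$, is applied to a term multiplied by $\sigma_i$. The inequality reverses when $\sigma_i=-1$. The next example shows that the conclusion itself fails.

**Proposition 6.1 (The Scalar Class Is Not Enough).** *For every $m\ge1$ and $k\ge3$, there is an instance of the problem setting with $d=3$, $\mathit{Stab}(k)=1$, $B_\Phi=0$ and $N_\ell(n)=1$ for all $n$, such that*
$$
\mathbb ER_n\ell_{\mathcal F}^{loc}(1/4)\ge\frac1{24\sqrt2}\sqrt{\frac mn}\qquad\text{for all }n\ge m. \tag{7}
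$$

For this instance $\log N_\ell(n)=0$, so either (2) or (3) makes the right side of (1) equal to $12\sqrt2/\sqrt n$. The printed bound therefore fails whenever $n\ge m>576^2$.

*Proof.* Take $\mu=1$ and $L=3$. Let $x$ be uniform on the standard basis $e_1,\dots,e_m$ of $\mathbb R^m$. Independently, let $b$ be uniform on the standard basis $\mathcal B=\{w_1,w_2,w_3\}$ of $\mathbb R^3$. Then $\sigma_b^2=1/3$ and $M=1$. Set
$$
Q^*(x)=\mathrm{diag}(2,1,3),\qquad Q_\theta(x)=\mathrm{diag}(2+\theta^\top x,\,1,\,3),\qquad\Theta=\{-1,1\}^m .
$$
Every function $\|Q_\theta-Q^*\|_F$ is identically $1$, so $N_\ell(n)=1$.

Use gradient descent with the single step size $\Phi=\{1/2\}$:
$$
\mathrm{Alg}^k(Q,b)=-\tfrac12\sum_{j=0}^{k-1}(I-Q/2)^jb=-\big(I-(I-Q/2)^k\big)Q^{-1}b .
$$
On $\mathcal S$ we have $\|I-Q/2\|_2\le1/2$, so (I) holds with $\mathit{Cvg}(k)=2^{-k}$. Telescoping gives
$$\|(I-Q/2)^j-(I-Q'/2)^j\|_2\le j2^{-j}\|Q-Q'\|_2.$$
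Since $\sum_{j\ge0}j2^{-j}=\sum_{j\ge0}2^{-j}=2$, (II) holds with $\mathit{Stab}(k)=1$.

If $b\ne w_1$, the loss is at most $2^{-k}$ and does not depend on $\theta$. If $b=w_1$, it equals
$$
a_-=\tfrac12-2^{-k}\quad\text{when }\theta^\top x=-1,\qquad a_+=\tfrac16+\tfrac13\big(-\tfrac12\big)^k\quad\text{when }\theta^\top x=1 .
$$
All losses are at most $1/2$, so they all belong to $\ell^{loc}_{\mathcal F}(1/4)$. For $k\ge3$,
$$a_--a_+=\tfrac13-2^{-k}\big(1+\tfrac{(-1)^k}3\big)\ge\tfrac14 .$$
The loss thus has the form $f(z)-\gamma\,\theta^\top x\,\mathbf 1\{b=w_1\}$, where $f$ does not depend on $\theta$ and $\gamma\ge1/8$. Maximizing over each coordinate of $\theta$ gives
$$
\mathbb ER_n\ell_{\mathcal F}^{loc}(1/4)=\frac{\gamma m}n\,\mathbb E|Y|,\qquad Y=\sum_{i=1}^n\sigma_i\mathbf 1\{x_i=e_1,\ b_i=w_1\}.
$$
Let $v=n/(3m)\ge1/3$. Then $\mathbb EY^2=v$ and $\mathbb EY^4\le v+3v^2\le6v^2$. By Hölder's inequality,
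$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{v/6},$$
and (7) follows. $\square$

In this example $N_{\mathcal Q}(n)=2^m$. For $n\ge m$, the bound (4) is $\mathcal O(\sqrt{m/n})$, which matches (7) up to an absolute constant.

The failure is not an artifact of $\log 1=0$. Enlarge $\Theta$ to the connected set $\{s\theta:0\le s\le1,\ \theta\in\{-1,1\}^m\}$, which also puts $Q^*$ in $\mathcal Q$. Now $\ell_{\mathcal Q}$ consists of the constants in $[0,1]$, so $N_\ell(n)\le\sqrt n+1$, and (7) still holds. For $m=n$ and $t=1$, the left side of (1) is at least $1/(24\sqrt2)$. The right side, with the constants (3) at $H=\log N_\ell(n)$, tends to zero.

**Fixed architectures.** The scalar covering number does suffice when it is nontrivial and the implied constants may depend on the network.

**Corollary 6.2 (The Printed Form).** *Suppose that $\Theta\subseteq[-W,W]^p$ is connected, that*
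$$\sup_x\|Q_\theta(x)-Q_{\theta'}(x)\|_F\le\Lambda\|\theta-\theta'\|_\infty\qquad\text{for all }\theta,\theta'\in\Theta,$$
*and that $\ell_{\mathcal Q}$ contains two functions at uniform distance $\delta>0$. Then for all $n>4/\delta^2$ and $r,t>0$, inequality (1) holds with constants of the orders (2) for $H=\log N_\ell(n)$. The implied constants do not depend on $n,r,t,k$ or the algorithm.*

*Proof.* Cut $[-W,W]^p$ into cubes of side at most $1/(\Lambda\sqrt n)$, and choose a point of $\Theta$ in each cube that meets it. This gives $N_{\mathcal Q}(n)\le(1+2W\Lambda\sqrt n)^p$.

Let $q_0$ be one of the two given functions. The map $q\mapsto\|q-q_0\|_\infty$ is $1$-Lipschitz, and it sends the connected set $\ell_{\mathcal Q}$ onto an interval containing $[0,\delta]$. Hence $\delta\le2N_\ell(n)/\sqrt n$, and in particular $N_\ell(n)\ge2$.

With $K=1+4W\Lambda/\delta$, the two estimates give
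$$
\log N_{\mathcal Q}(n)\le p\log\big(KN_\ell(n)\big)\le p\,(1+\log_2K)\log N_\ell(n).
$$
The constants supplied by Theorem 5.1 therefore have the stated orders. $\square$

The first two hypotheses hold for any fixed feed-forward network with Lipschitz activations, bounded inputs and weights in a box. The third only excludes the case in which all weights give the same error function. The connected example above shows that dependence of the implied constants on the architecture cannot be avoided.

## 7 Conclusion and Discussion

Once the loss is centered, the local Rademacher bound for a reasoning layer reduces to a maximum over finitely many bounded functions of small variance. The net must cover the outputs of the neural module, since the sizes of its errors do not determine the loss. The quadratic form of the energy is used only in Lemma 4.1. The same three steps therefore apply to any other reasoning task with bounded neural outputs for which an analogue of that lemma holds.

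## Appendix A: The Empirical Version

Besides the main bound in expectation, [1, Theorem C.1] contains a high-probability bound with an empirical covering number. Nothing above depends on it. For completeness, we show that the same centering proves it, again with $\mathcal Q$ in place of $\ell_{\mathcal Q}$ in the covering number. Here we keep the concentration step of [1].

Let $P_n$ be the empirical measure, and put $\mathcal G=\{q\in\ell_{\mathcal Q}:Pq^2\le\rho^2\}$. Let $\hat H$ be the logarithm of the covering number of $\mathcal Q$ at radius $n^{-1/2}$ for the pseudometric $(P_n\|Q-Q'\|_2^2)^{1/2}$.

**Proposition A.1.** *For every $t>0$, with probability at least $1-e^{-t}$,*
$$
R_n\ell_{\mathcal F}^{loc}(r)\le\frac{\mathit{Stab}(k)}{\sqrt n}\bigg(\sqrt{\Big(3\rho^2+10B_Q\,\mathbb ER_n\mathcal G+\frac{32B_Q^2t}{3n}\Big)\hat H}+2\bigg)+\mathit{Sens}(k)B_\Phi .
$$

The bound in [1] has an extra factor $\sqrt2\,d$ on the first term, and the constants $216,\,720,\,768,\,4$ in place of $3,\,10,\,32/3,\,2$.

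*Proof.* Fix the sample, and let $S=\mathit{Stab}(k)$ and $V=\sup_{q\in\mathcal G}P_nq^2$. Step 2 applies to the empirical cover, because (5) and Cauchy–Schwarz give $P_n|g_\theta-g_\tau|\le2S/\sqrt n$ within each ball. Each selected $\tau$ satisfies $P_ng_\tau^2\le S^2V$, by (5) and Lemma 4.1.

In Step 3, average over the signs only and use $\cosh u\le e^{u^2/2}$. The finite maximum then contributes at most $S\big(\hat H/(n\lambda)+\lambda V/2\big)$ for every $\lambda>0$. Optimizing over $\lambda$ gives
$$
R_n\ell_{\mathcal F}^{loc}(r)\le Sn^{-1/2}\Big(\sqrt{2V\hat H}+2\Big)+\mathit{Sens}(k)B_\Phi .
$$

To bound $V$, we use two published results.

- By [7, Theorem 2.1] with $\alpha=1/4$, if the functions in a class $\mathcal H$ take values in $[0,c]$ and have variance at most $v$, then with probability at least $1-e^{-t}$,
$$\sup_{f\in\mathcal H}(P_nf-Pf)\le\tfrac52\,\mathbb ER_n\mathcal H+\sqrt{2vt/n}+13ct/(3n).$$
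- The scalar contraction inequality (see [6, Section 1]) states that $R_n(\psi\circ\mathcal G)\le\kappa R_n\mathcal G$ for every $\kappa$-Lipschitz function $\psi$.

Apply them with $\mathcal H=\{q^2:q\in\mathcal G\}$, $c=B_Q^2$, $v=B_Q^2\rho^2$ and $\kappa=2B_Q$. Since $\sqrt{2vt/n}\le\rho^2/2+B_Q^2t/n$, we obtain
$$V\le\tfrac32\rho^2+5B_Q\,\mathbb ER_n\mathcal G+\frac{16B_Q^2t}{3n}$$
with probability at least $1-e^{-t}$, which proves the claim. $\square$
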